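# The Optimal Worst-Case Rate of Fixed-Kernel MMD Generative Networks: A Mode-Separation Threshold for Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator trained against a Dirichlet process posterior with the maximum mean discrepancy (MMD) needs no learned discriminator, and it converges at rate $n^{-1/2}$ in the MMD itself. We determine what such training achieves in the 1-Wasserstein distance. The data law has a bounded number of modes, at least $\tau$ apart. Each mode is the image of a cube of dimension at most $p$ under an unknown bi-Lipschitz $C^\alpha$ map into $\mathbb R^d$, where $d>p\ge3$ and $\alpha>1$. The error is that of an exact minimizer, in the worst case over well-specified generator families within this class. Among all continuous kernels chosen before the data and the family, the best rate is

$$\max\Big\{n^{-\alpha/(2\alpha+p-2)},\ \min\big\{n^{-1/p},\ \tau^{1-p/2}n^{-1/2}\big\}\Big\},$$

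and a mixture of Gaussian kernels attains it. Hence a fixed kernel can be minimax optimal if and only if $\tau\gtrsim n^{-1/(2\alpha+p-2)}$. When $\tau$ is below a small multiple of $n^{-1/p}$, every kernel can drop modes that carry a quarter of the mass. When $\tau$ is bounded below, the constant in the upper bound does not depend on $d$. An untuned equal-weight mixture loses only a logarithmic factor. The energy distance and a single Gaussian kernel of bounded bandwidth lose powers of $n$, even with one mode.

## 1. Introduction

Generative adversarial networks (GANs) fit a simulator to data by minimizing a discrepancy that is usually learned along with the generator. The MMD offers a simpler route, because it is available in closed form once a kernel is fixed (Dziugaite et al., 2015; Li et al., 2015). Fazeli-Asl, Zhang and Lin (2023) combined this loss with a Dirichlet process (DP) posterior on the data distribution. Their semi-Bayesian nonparametric (semi-BNP) GAN has a generalization bound of order $n^{-1/2}$ that does not involve the size of the generator.

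That bound is stated in the training loss. It holds equally for a kernel that can barely tell two distributions apart, so it cannot say whether the samples are accurate or whether modes are lost. It also cannot rank kernels. Yet in the MNIST experiments of Fazeli-Asl et al., a mixture of Gaussian kernels with roughly doubling bandwidths did better than each single bandwidth, the median heuristic and the energy distance.

In this paper, we find the best worst-case Wasserstein error that a fixed kernel can deliver for mixtures of smooth, low-dimensional modes. The answer depends on the distance $\tau$ between the modes. Above an explicit threshold, a Gaussian mixture kernel attains the minimax rate with no logarithmic loss, on unknown manifolds that may have boundaries and corners. Below it, no continuous kernel does, although the minimax rate is unchanged. For smooth generators that are allowed to fold onto themselves, the best kernel has rate $n^{-1/p}$ whatever the smoothness. Throughout, the generator family is constrained to lie in the model class, and the worst case is taken over such families.

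Section 2 reviews earlier work. Section 3 introduces the model and compares the MMD with the Wasserstein distance. Section 4 gives the optimal rate and examines particular kernels, and Section 5 concludes. The proofs are in the supplementary material.

## 2. Previous Work

### 2.1 Maximum Mean Discrepancy Measure

For a continuous positive semidefinite kernel $k$ and a compactly supported signed measure $\Delta$, write

$$\|\Delta\|_k^2=\iint k\,d\Delta\,d\Delta .$$

The MMD between $F$ and $G$ is $\|F-G\|_k$ (Gretton et al., 2012). The Gaussian kernel is $k_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2}$, and we abbreviate its norm by $\|\cdot\|_\sigma$. We write $W$ for the 1-Wasserstein distance. Bounds in MMD for minimum MMD estimators are given by Briol et al. (2019) and Chérief-Abdellatif and Alquier (2022).

### 2.2 Bayesian Nonparametric Learning

Dellaporta et al. (2022) obtain a posterior on a simulator by minimizing the MMD to a draw from the DP posterior. Fazeli-Asl et al. (2023) use the $N$-atom approximation of Ishwaran and Zarepour (2002), with prior concentration $a=0$ for GAN training. Given $X_1,\dots,X_n$ i.i.d. from $F$, their draw is $\sum_{l\le N}J_l\delta_{V_l}$. Here $J\sim\mathrm{Dirichlet}(n/N,\dots,n/N)$, and the $V_l$ are resampled uniformly from the data.

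We work with any random probability measure

$$\widehat F=\sum_{i=1}^n w_i\delta_{X_i},\qquad w\text{ independent of the data},\qquad E\sum_i w_i^4\le C_0n^{-3}. \tag{1}$$

This covers their draw for $N\ge n$ (Section A.3), the exact DP posterior with $a=0$, and the empirical measure.

### 2.3 Convergence Rates of Generative Models

Minimax rates in $W$ are known for smooth densities (Niles-Weed and Berthet, 2022) and for densities on closed manifolds (Divol, 2022; Tang and Yang, 2023). Schreuder et al. (2021) and Chae (2022) studied push-forwards of a cube.

The closest work is by Stéphanovitch, Aamari and Levrard (2024). They show that GANs with *learned* discriminators attain the rate $n^{-\alpha/(2\alpha+p-2)}$, up to logarithms, for $C^\alpha$ generators on a torus. Their discriminator is a neural network for embedded generators and an intractable class for general ones. They and Stéphanovitch (2024) prove interpolation inequalities between Hölder metrics on closed manifolds. Those inequalities have logarithmic losses and constants that depend on $d$. Theorem 1 is a counterpart for the MMD, with a different proof. Recent bounds for diffusion models also carry a factor depending on $d$ (Fu et al., 2026).

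Gerber et al. (2023) show that a generalized energy distance with vanishing exponent is nearly minimax in total variation for full-dimensional smooth densities. We follow their strategy of combining an $n^{-1/2}$ bound in a weak norm with a comparison inequality.

Learned kernels were proposed by Li et al. (2017). Domingo-Enrich and Mroueh (2021) separate particular fixed-kernel metrics from feature-learning ones in high dimension. Kurkin et al. (2025) give distributions on binary strings that no kernel in their class distinguishes well. Our lower bound gives the exact rate in $n$ over all kernels.

## 3. Comparing the MMD with the Wasserstein Distance

Fix integers $d>p\ge3$, a smoothness $\alpha>1$ and $\tau\in[0,1]$. Put $r=\lceil\alpha\rceil-1$ and $I^q=[0,1]^q$, where $I^0$ is a point. Fix $L\ge L_0(p,\alpha)$, a sufficiently large constant.

Call $g:I^q\to\mathbb R^d$ *smooth* if $\|D^jg\|\le L$ for $0\le j\le r$ and $D^rg$ is $(\alpha-r)$-Hölder with constant $L$. All norms are Euclidean. Call $g$ *embedded* if it is smooth and

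$$|g(u)-g(v)|\ge |u-v|/L. \tag{2}$$

Let $F_g$ be the law of $g(U)$ for uniform $U$. We consider three classes.

- $\mathcal S$ consists of the laws $F_g$ with $g$ smooth on $I^p$.
- $\mathcal E$ consists of the laws $F_g$ with $g$ embedded on $I^p$.
- $\mathcal M_\tau$ consists of the mixtures $\sum_j\pi_jF_{g_j}$ of at most $L$ modes. Each $g_j$ is embedded on some $I^{q_j}$ with $0\le q_j\le p$, and the images are at pairwise distance at least $\tau$.

Thus $\mathcal E\subset\mathcal M_\tau\subset\mathcal M_0$. Unless stated otherwise, constants $c,C$ depend only on $p,\alpha,L,d$ and $C_0$. A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. For dyadic $h$, define

$$M_s(\Delta)^2=\int_0^\infty\|\Delta\|_\sigma^2\,\min\Big(\frac\sigma s,\frac s\sigma\Big)^2\frac{d\sigma}\sigma,\qquad \Sigma_h(\Delta)=\sum_{s\text{ dyadic},\ s\ge h}s^{1-p/2}M_s(\Delta).$$

**Theorem 1.** *Let $h$ be dyadic.*

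*i. If $\mu,\nu\in\mathcal M_0\cup\mathcal S$, then $W(\mu,\nu)\le C\{h+\Sigma_h(\mu-\nu)\}$.*

*ii. If $\mu,\nu\in\mathcal M_\tau$ and $h\le\tau/5$, then $W(\mu,\nu)\le C\{h^\alpha+\Sigma_h(\mu-\nu)\}$.*

*iii. If $\tau\ge1/L$, the constant in (ii) depends only on $p$, $\alpha$ and $L$.*

Part (i) is a standard multiscale bound. Part (ii) says that scales below $h$ need not be examined: there each measure is a single, nearly polynomial sheet, and such a sheet is determined by features at scale $h$. Part (iii) rests on the fact that a Gaussian mixture MMD is an average of Sobolev norms over random projections to a fixed dimension.

## 4. The Optimal Rate of the Semi-BNP GAN

### 4.1 Architecture and Risk

An architecture determines a family $\mathcal G$ of generated laws. Training returns

$$\widehat G\in\arg\min_{G\in\mathcal G}\|\widehat F-G\|_k .$$

For a class $\mathcal P$, define the risk of the kernel by

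$$\mathcal R_n(k,\mathcal P)=\sup_{\mathcal G\subset\mathcal P}\ \sup_{F\in\mathcal G}\ E\,W(\widehat G,F).$$

Here $\mathcal G$ ranges over weakly compact families, and ties are resolved in the least favorable way. This is the Wasserstein analogue of an MMD generalization bound that holds for every architecture. The kernel may depend on $n$ and $\mathcal P$, but not on $\mathcal G$ or the data.

Let $K$ be the maximum of $k(x,x)$ over $|x|\le L$. Our upper bounds use only that $\widehat G\in\mathcal P$ and

$$\|\widehat F-\widehat G\|_k\le\|\widehat F-F\|_k+O(\sqrt{K/n}).$$

They therefore tolerate approximation and optimization errors of this size. They also cover the expected loss computed from $m\ge n$ fresh simulated points, which differs from the exact loss by at most $\sqrt{K/m}$.

### 4.2 The Separation Threshold

Let $n\ge3$, and define

$$h_n=\max\Big\{n^{-1/p},\ \min\big\{\tau,\ n^{-1/(2\alpha+p-2)}\big\}\Big\},\qquad \varepsilon_n(\tau)=h_n^{1-p/2}n^{-1/2}.$$

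Then $\varepsilon_n(\tau)$ is the rate displayed in the abstract. For $h>0$, consider the Gaussian mixture

$$k^{(h)}=\int_0^\infty k_\sigma\,\min\Big(\frac\sigma h,\frac h\sigma\Big)^{1/2}\frac{d\sigma}\sigma,\qquad k^{(h)}(x,x)=4 .$$

**Theorem 2.** *Under the assumptions of Section 3 and (1):*

*i. $\mathcal R_n(k^{(h_n)},\mathcal M_\tau)\le C\varepsilon_n(\tau)$. If $\tau\ge1/L$, then $C$ does not depend on $d$.*

*ii. Every continuous kernel $k$ satisfies $\mathcal R_n(k,\mathcal M_\tau)\ge c\,\varepsilon_n(\tau)$. If $\tau\le cn^{-1/p}$, there is also a family of five laws in $\mathcal M_\tau$, one of them the truth $F$, with the following property. With probability at least $c$, a minimizer gives no mass to modes that carry a quarter of the mass of $F$.*

*iii. For every $\tau$, the minimax risk in $W$ over $\mathcal M_\tau$, among all estimators, is of order $n^{-\alpha/(2\alpha+p-2)}$.*

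So a fixed kernel can be minimax optimal exactly when $\tau\gtrsim n^{-1/(2\alpha+p-2)}$. Part (iii) is included for comparison, and its proof follows Chae (2022) and Stéphanovitch et al. (2024).

The obstruction in (ii) is as follows. Whatever the kernel, a stack of parallel modes at spacing $t$ can be positioned so that reweighting them alternately changes the MMD by only $O(t^{p/2})$ times the diameter of the feature map. Sampling noise elsewhere in the distribution then hides the change. The same obstruction applies to a single generator that can fold.

**Theorem 3.** *Under the same assumptions, with the infimum taken over continuous kernels,*

$$\inf_k\mathcal R_n(k,\mathcal S)\asymp n^{-1/p}.$$

*The minimax risk over $\mathcal S$ is of order $n^{-\alpha/(2\alpha+p-2)}$.*

The rate $n^{-1/p}$ is the one attained by the empirical measure. On $\mathcal S$, therefore, no fixed kernel gains anything from smoothness in the worst case. In particular, no fixed kernel can replace the intractable discriminator of Stéphanovitch et al. (2024) uniformly over families in $\mathcal S$.

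### 4.3 Kernel Settings

The kernel $k^{(h_n)}$ depends on $p$, $\alpha$ and $\tau$. The following equal-weight Gaussian mixtures depend only on $n$:

$$k^{\rm dy}=\sum_{j=0}^{\lceil\log_2n\rceil}k_{2^{-j}},\qquad k^{\log}(x,y)=\log\frac{1+|x-y|^2}{n^{-2}+|x-y|^2}.$$

The first has the form used by Li et al. (2015) and Fazeli-Asl et al. (2023), and the second is its continuous version. The energy distance corresponds to $k^{\rm en}(x,y)=|x|+|y|-|x-y|$.

**Theorem 4.** *Under the same assumptions:*

*i. For $k\in\{k^{\rm dy},k^{\log}\}$, we have $\mathcal R_n(k,\mathcal M_\tau)\le C\varepsilon_{n/\log n}(\tau)$. For $k^{\log}$ and $\tau\ge1/L$, the constant does not depend on $d$.*

*ii. $\mathcal R_n(k^{\rm en},\mathcal E)\asymp n^{-\alpha/(2\alpha+p-1)}$.*

*iii. Fix $\bar\sigma,\eta>0$. For all large $n$ and every $\sigma\in(0,\bar\sigma]$, we have $\mathcal R_n(k_\sigma,\mathcal E)\ge n^{-\alpha/(2\alpha+p)-\eta}$.*

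Already for one embedded mode, the mixture is polynomially better than the energy distance and than every bounded bandwidth. This agrees with the advantage of the mixture that Fazeli-Asl et al. observed.

## 5. Conclusion

For the classes studied here, the distance between modes decides whether a discriminator must adapt to the data or to the generator family. Well-separated modes are learned at the minimax rate by a Gaussian mixture MMD. Modes that come too close defeat every kernel fixed in advance.

Three limitations should be kept in mind. The results concern global minimizers over families inside the model class, and say nothing about gradient descent. The lower bounds use unfavorable finite families, and do not assert that the minimizer over the whole class fails. The bound for arbitrary kernels also uses two point masses, which $\mathcal M_\tau$ and $\mathcal S$ allow. Finding the best kernel when all modes are close together and have dimension exactly $p$ remains open.

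# Supplementary Material

## A. Technical Proofs

We write $\Delta(f)=\int f\,d\Delta$ and $\widehat\Delta(\xi)=\int e^{-i\xi\cdot x}d\Delta(x)$. The push-forward of $\Delta$ by $T$ is $T_\#\Delta$.

### A.1 Theoretical Properties of Polynomial Patches

In this subsection the ambient space is $\mathbb R^{\bar d}$ with $\bar d>p$, and constants depend only on $\bar d,p,r,L$. Put $\Lambda=(4+\sqrt p)L$.

An *$h$-patch* is a measure $P_\#(\mathrm{Leb}|_Q)$ of the following form. The set $Q\subset[-\Lambda,\Lambda]^q$, with $q\le p$, is a coordinate box that contains $0$ and has sides of length at least 1. The map $P$ is a polynomial of degree at most $r$ such that

- $|P(0)|\le\Lambda$;
- the singular values of $DP(0)$ lie in $[1/L,L]$;
- $\|D^jP(0)\|\le Lh^{j-1}$ for $2\le j\le r$.

For $q=0$, a patch is a unit point mass. Define

$$e(\Delta)=\sup\{|\Delta(\varphi)|:\ \varphi\in C_c^\infty(B(0,2)),\ \|\varphi\|_{C^{\bar d}}\le1\}.$$

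**Lemma 5.** *There are $h_0,C>0$ with the following property. Let $h\le h_0$, let $\mu,\nu$ be $h$-patches, and let $\Delta=w\mu-w'\nu$ with $w,w'\ge0$. Then every 1-Lipschitz $f$ vanishing outside $B(0,1)$ satisfies*

$$|\Delta(f)|\le C\{e(\Delta)+(w+w')h^r\}.$$

**Proof.** By homogeneity, assume $\max(w,w')=1$. If the claim fails, there are $h_k\to0$, $\Delta_k=w_k\mu_k-w_k'\nu_k$ and $f_k$ with

$$|\Delta_k(f_k)|>k\{e(\Delta_k)+h_k^r\}.$$

The left side is bounded, so $e(\Delta_k)\to0$. Pass to a subsequence along which the dimensions are constant and the weights, boxes and polynomials converge. The limiting polynomials are injective affine maps. The limiting patches $\mu_\infty,\nu_\infty$ are therefore uniform measures on parallelepipeds $\Pi,\Pi'$, and $w_\infty\mu_\infty=w'_\infty\nu_\infty$ on $B(0,2)$.

We show that each $x_0$ in the closed unit ball has a neighborhood $U\subset B(0,2)$ such that

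$$|\Delta_k(f)|\le C'\{e(\Delta_k)+h_k^r\} \tag{3}$$

for large $k$ and all 1-Lipschitz $f$ supported in $U$. The constant $C'$ is independent of $k$ and $f$. A finite partition of unity then gives a contradiction.

*Case 1: $x_0\notin\Pi\cap\Pi'$.* For large $k$, the measure $\Delta_k$ has one sign on a fixed ball around $x_0$. Take a smaller ball $U$ and a nonnegative bump $\varphi$, equal to 1 on $U$ and supported in the larger ball. Then $|\Delta_k(f)|\le C'|\Delta_k(\varphi)|$, which gives (3).

*Case 2: $x_0\in\Pi\cap\Pi'$.* One limiting weight is 1, so the two limits are the same nonzero measure near $x_0$. They have a common dimension $q$. In suitable affine coordinates $(y,z)\in\mathbb R^q\times\mathbb R^{\bar d-q}$ centered at $x_0$, both equal $\rho_0\,dy$ on $O\times\{0\}$ near $x_0$. Here $\rho_0>0$ and $O=\{y_1,\dots,y_\kappa\ge0\}$ for some $0\le\kappa\le q$.

For a triple $\theta=(\gamma,\rho,b)$ of functions, put

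$$\mu_\theta(f)=\int f(y,\gamma(y))\,\rho(y)\,\mathbf 1\{y_i\ge b_i(y_{-i}),\ i\le\kappa\}\,dy,$$

where $y_{-i}$ omits the $i$th coordinate. Let $\theta_0=(0,\rho_0,0)$.

The map $y\circ P_k$ converges smoothly to an invertible affine map. For large $k$ it is therefore injective on $[-\Lambda-1,\Lambda+1]^q$, and its inverse is defined on a fixed neighborhood of $y=0$. Exactly $\kappa$ facets of the limiting box contain the preimage of $x_0$, and they correspond to the facets of $O$. By the implicit function theorem, $w_k\mu_k=\mu_{\theta_k}$ on a fixed small neighborhood $U$ of $x_0$, where $\theta_k\to\theta_0$ smoothly.

The $j$th derivatives of $P_k$ are $O(h_k^{j-1})$ for all $j\ge1$. Equivalently, $h_kP_k(\cdot/h_k)$ has bounded derivatives of every positive order. This property is preserved by composition, inversion and solution of nondegenerate implicit equations. It therefore holds for $\gamma_k$ and $b_k$, and the Jacobian factor $\rho_k$ has $j$th derivatives $O(h_k^j)$.

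Consequently, replacing $\theta_k$ by its Taylor polynomial of degree $r$ at 0 changes $\mu_{\theta_k}(f)$ by $O(h_k^r)$. The same holds for $w_k'\nu_k=\mu_{\theta_k'}$. It suffices to prove (3) when $\theta_k,\theta_k'$ lie in the finite-dimensional space of polynomial triples of degree at most $r$ and tend to $\theta_0$.

Substitute $y_i'=y_i-b_i(y_{-i})$ for $i\le\kappa$, leaving the other coordinates unchanged. For $\theta$ near $\theta_0$, this turns $\mu_\theta(f)$ into an integral over a fixed bounded part of $O$, with a map and a Jacobian that are smooth in $(\theta,y')$. Hence

$$|\mu_\theta(f)-\mu_{\theta'}(f)|\le C'|\theta-\theta'| \tag{4}$$

for 1-Lipschitz $f$ supported in $U$. Also, $\theta\mapsto\mu_\theta(\varphi)$ is smooth for $\varphi\in C_c^\infty(U)$. Its derivative at $\theta_0$ in the direction $(\dot\gamma,\dot\rho,\dot b)$ is

$$\int_O\{\rho_0\nabla_z\varphi(y,0)\cdot\dot\gamma+\varphi(y,0)\dot\rho\}\,dy-\rho_0\sum_{i\le\kappa}\int_{O\cap\{y_i=0\}}\varphi(y,0)\,\dot b_i\,dy_{-i}.$$

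Suppose this vanishes for all $\varphi$. Test functions supported away from the facets show that the polynomials $\dot\gamma,\dot\rho$ vanish on an open set, hence identically. The remaining test functions then give $\dot b=0$.

We can therefore choose finitely many $\varphi_l\in C_c^\infty(U)$ for which $\theta\mapsto(\mu_\theta(\varphi_l))_l$ has injective derivative at $\theta_0$. Near $\theta_0$,

$$|\theta-\theta'|\le C'\max_l|\mu_\theta(\varphi_l)-\mu_{\theta'}(\varphi_l)|.$$

Together with (4), this proves (3). ∎

Next define

$$\Gamma_s(\Delta)^2=s^{\bar d}\int|\widehat\Delta(\xi)|^2(1+s|\xi|)^{-2\bar d}d\xi,\qquad \Sigma_h'(\Delta)=\sum_{s\text{ dyadic},\ s\ge h}s^{1-p/2}\Gamma_s(\Delta).$$

For a grid point $v\in h\mathbb Z^q\cap I^q$, let $Q_v=\{u\in I^q:|u-v|_\infty\le\Lambda h\}$. Let $T_vg$ be the Taylor polynomial of $g$ of degree $r$ at $v$. For $\mu=\sum_j\pi_jF_{g_j}$, put

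$$\mathrm{Rem}_h(\mu)=\sum_j\pi_j\sum_v\int_{Q_v}|g_j-T_vg_j|\,du.$$

**Proposition 6.** *Let $\mu,\nu$ be mixtures of at most $L$ laws $F_g$, where each $g:I^q\to\mathbb R^{\bar d}$, $q\le p$, is $L$-Lipschitz and bounded by $L$. Let $h$ be dyadic and $\Delta=\mu-\nu$.*

*i. $W(\mu,\nu)\le C\{h+\Sigma_h'(\Delta)\}$.*

*ii. Suppose also that each $g$ satisfies (2) and has continuous derivatives up to order $r$, bounded by $L$. Suppose the modes of each mixture are at least $5h$ apart. Then*

$$W(\mu,\nu)\le C\{h^{r+1}+\mathrm{Rem}_h(\mu)+\mathrm{Rem}_h(\nu)+\Sigma_h'(\Delta)\}.$$

**Proof.** For $z$ in the lattice $(s/\sqrt{\bar d})\mathbb Z^{\bar d}$, let $e_{s,z}(\Delta)$ be $e$ applied to the image of $\Delta$ under $x\mapsto(x-z)/s$.

Consider a finite sum $\Phi=\sum_zc_z\varphi_z((\cdot-z)/s)$, with each $\varphi_z$ admissible in the definition of $e$. The supports have bounded overlap, so

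$$\int|\widehat\Phi|^2(1+s|\xi|)^{2\bar d}d\xi\le Cs^{\bar d}\sum_zc_z^2.$$

By Fourier inversion and Cauchy–Schwarz, $|\Delta(\Phi)|\le C(\sum_zc_z^2)^{1/2}\Gamma_s(\Delta)$. Hence $\sum_ze_{s,z}(\Delta)^2\le C\Gamma_s(\Delta)^2$. At most $Cs^{-p}$ terms are nonzero, so

$$\sum_ze_{s,z}(\Delta)\le Cs^{-p/2}\Gamma_s(\Delta). \tag{5}$$

Let $f$ be 1-Lipschitz with $f(0)=0$, and let $\vartheta_s$ be a standard mollifier at scale $s$. Write

$$f*\vartheta_h=\sum_{s\ge h}f_s,\qquad f_1=f*\vartheta_1,\qquad f_s=f*\vartheta_s-f*\vartheta_{2s}\quad(s<1).$$

On $B(0,L+2)$ we have $|D^jf_s|\le Cs^{1-j}$ for $0\le j\le\bar d$. Take a smooth partition of unity $\chi((\cdot-z)/s)$ with $\chi$ supported in $B(0,1)$. Then $|\Delta(f_s)|\le Cs\sum_ze_{s,z}(\Delta)$. By (5),

$$|\Delta(f*\vartheta_h)|\le C\Sigma_h'(\Delta).$$

Since $|f-f*\vartheta_h|\le h$, Kantorovich duality gives (i).

For (ii), we may assume $h\le h_0$, because $W\le2L$. The functions $f_z=(f-f*\vartheta_h)\chi((\cdot-z)/h)$ are $C$-Lipschitz and vanish outside $B(z,h)$.

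The ball $B(z,2h)$ meets at most one mode of $\mu$. If it meets none, set $\mu_z=0$ and $w_z=\mathrm{rem}_z=0$. Otherwise, choose $u_0$ with $g_j(u_0)\in B(z,2h)$ and a grid point $v$ within $\sqrt p\,h$ of $u_0$. By (2), $g_j^{-1}(B(z,2h))\subset Q_v$. Set

$$\mu_z=\pi_j(T_vg_j)_\#(\mathrm{Leb}|_{Q_v}),\qquad w_z=\pi_jh^{q_j},\qquad \mathrm{rem}_z=\pi_j\int_{Q_v}|g_j-T_vg_j|.$$

Every Lipschitz $\varphi$ supported in $B(z,2h)$ satisfies

$$|(\mu-\mu_z)(\varphi)|\le\mathrm{Lip}(\varphi)\,\mathrm{rem}_z .$$

After the rescalings $x\mapsto(x-z)/h$ and $u\mapsto(u-v)/h$, the measure $\mu_z$ is $w_z$ times an $h$-patch.

Define $\nu_z,w_z',\mathrm{rem}_z'$ in the same way. Apply Lemma 5 to $\mu_z-\nu_z$, and use the last display both for $f_z$ and for the test functions in $e_{h,z}$. This gives

$$|\Delta(f_z)|\le C\{h\,e_{h,z}(\Delta)+(w_z+w_z')h^{r+1}+\mathrm{rem}_z+\mathrm{rem}_z'\}.$$

Each pair $(j,v)$ is used for at most $C$ values of $z$, because $|g_j(v)-z|\le\Lambda h$. Thus $\sum_zw_z\le C$ and $\sum_z\mathrm{rem}_z\le C\,\mathrm{Rem}_h(\mu)$, and likewise for $\nu$. Summing over $z$ and using (5) proves (ii). ∎

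### A.2 Proof of Theorem 1

**Parts (i) and (ii).** Take $\bar d=d$. We have

$$\|\Delta\|_\sigma^2=(2\pi)^{-d/2}\sigma^d\int|\widehat\Delta(\xi)|^2e^{-\sigma^2|\xi|^2/2}d\xi. \tag{6}$$

Insert this into $M_s^2$. For each $\xi$, keep only $\sigma\in[\sigma_*/2,\sigma_*]$, where $\sigma_*=s/(1+s|\xi|)$. The resulting weight on $|\widehat\Delta|^2$ is at least $cs^d(1+s|\xi|)^{-d-2}$. Hence $\Gamma_s\le CM_s$.

Taylor's theorem gives $\mathrm{Rem}_h\le Ch^\alpha$, and $r+1\ge\alpha$. Both parts now follow from Proposition 6.

**Part (iii).** Here constants depend only on $p,\alpha,L$. Random projections of manifolds and of nearest neighbors go back to Baraniuk and Wakin (2009) and Indyk and Naor (2007).

Let $A$ be a $\bar d\times d$ matrix of independent standard Gaussians. We use two standard results.

- By Dudley's entropy bound, a bounded set whose $\epsilon$-covering numbers are at most $(C/\epsilon)^C$, for $\epsilon\le1$, has Gaussian width at most a constant.
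- By Gordon (1988), a set $S$ of unit vectors with Gaussian width $\omega$ satisfies $\Pr\{\inf_{x\in S}|Ax|\le\sqrt{\bar d-1}-\omega-t\}\le e^{-t^2/2}$.

*Step 1: covering numbers.* Consider the normalized secants of $\operatorname{supp}\mu$, and let $\beta=\min(\alpha-1,1)$.

Secants between different modes have length at least $1/L$. Their directions are therefore $C$-Lipschitz functions of the latent endpoints. Within one mode, the direction is $C/\delta$-Lipschitz in $(u,v)$ on $\{|u-v|\ge\delta\}$. For $|u-v|<\delta$, it is within $C\delta^\beta$ of some $Dg(v)e/|Dg(v)e|$, which is a Hölder function of $v$ and the unit vector $e$. Taking $\delta=\epsilon^{1/\beta}$ gives covering numbers at most $(C/\epsilon)^C$. The same holds for $\nu$.

Next fix $x\notin\operatorname{supp}\nu$, and consider the directions of $x-y$ as $y$ ranges over one mode of $\nu$. Let $y_0$ be a point of that mode nearest to $x$, and let $t=|x-y_0|$. If $|y-y_0|\ge t/\epsilon$, the direction is within $2\epsilon$ of a normalized secant. The other points come from a latent ball of radius $Lt/\epsilon$, on which the direction is $2L/t$-Lipschitz. So the directions from $x$ to $\operatorname{supp}\nu$ also have covering numbers at most $(C/\epsilon)^C$, uniformly in $x$.

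Fix $\bar d>p$, depending only on $p,\alpha,L$, so large that each of these sets satisfies $\inf|Ax|\ge1$ with probability at least $0.99$.

The partial derivatives of the $g_j$ of order at most $r$ are bounded and Hölder. By Dudley's bound, with probability at least $0.99$ all derivatives of order at most $r$ of all the maps $Ag_j$ are bounded by a constant $L'\ge L$. When this holds and $A$ expands both secant sets, $A_\#\mu$ and $A_\#\nu$ satisfy the assumptions of Proposition 6(ii), with $L'$ in place of $L$.

*Step 2: the projection preserves $W$.* Let $\pi(x)$ be a measurable choice of nearest point in $\operatorname{supp}\nu$, and put $\bar t=\int|x-\pi(x)|\,d\mu$. For each $x$, Step 1 gives

$$\operatorname{dist}(Ax,A\operatorname{supp}\nu)\ge|x-\pi(x)|$$

with probability at least $0.99$. Two applications of Markov's inequality show that, with probability at least $0.97$,

$$W(A_\#\mu,A_\#\nu)\ge\int\operatorname{dist}(Ax,A\operatorname{supp}\nu)\,d\mu\ge\frac{\bar t}2,\qquad \int|A(x-\pi(x))|\,d\mu\le100\sqrt{\bar d}\;\bar t .$$

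Let $\Omega$ be the event on which these bounds and the final conclusion of Step 1 hold. Then $\Pr(\Omega)\ge0.94$. On $\Omega$, the map $A$ does not contract distances in $\operatorname{supp}\nu$, so

$$W(\mu,\nu)\le\bar t+W(\pi_\#\mu,\nu)\le\bar t+W(A_\#\pi_\#\mu,A_\#\nu)\le C\,W(A_\#\mu,A_\#\nu).$$

*Step 3: averaging.* Apply Proposition 6(ii) on $\Omega$ and take expectations. With $\Delta=\mu-\nu$,

$$W(\mu,\nu)\le C\,E\{h^\alpha+\mathrm{Rem}_h(A_\#\mu)+\mathrm{Rem}_h(A_\#\nu)+\Sigma_h'(A_\#\Delta)\}.$$

Taylor expansion commutes with $A$, and $E|Ax|\le\sqrt{\bar d}\,|x|$. So the expected remainders are at most $Ch^\alpha$. Finally,

$$E|\widehat{A_\#\Delta}(\xi)|^2=\iint e^{-|\xi|^2|x-y|^2/2}\,d\Delta\,d\Delta=\|\Delta\|_{1/|\xi|}^2 .$$

In polar coordinates, this gives

$$E\,\Gamma_s(A_\#\Delta)^2=C\int_0^\infty\|\Delta\|_{1/t}^2\,\frac{(st)^{\bar d}}{(1+st)^{2\bar d}}\,\frac{dt}t\le CM_s(\Delta)^2 .$$

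Hence $E\,\Sigma_h'(A_\#\Delta)\le C\Sigma_h(\Delta)$, which proves (iii). ∎

### A.3 Theoretical Properties of the Posterior Draw

We first check (1) for the $N$-atom draw with $N\ge n$. Let $A_i$ be $n/N$ times the number of atoms that were assigned index $i$. Given the assignments,

$$E\,w_i^4=\frac{A_i(A_i+1)(A_i+2)(A_i+3)}{n(n+1)(n+2)(n+3)} .$$

The binomial generating function gives $Ee^{A_i}\le e^{e-1}$, so (1) holds with an absolute constant. The exact posterior has $A_i=1$.

Put $Z=\widehat F-F$. By (1),

$$\sum_iw_i^2\ge\frac1n,\qquad E\Big(\sum_iw_i^2\Big)^2\le \frac{C_0}{n^{2}}.$$

Conditioning on $w$ gives $E\|Z\|_k^2\le CK/n$. The triangle inequality then yields

$$E\|\widehat G-F\|_k\le2E\|Z\|_k\le C\sqrt{K/n}. \tag{7}$$

**Lemma 7.** *Suppose $f_1,\dots,f_M$ have variances under $F$ in $[V,\kappa V]$, with $V>0$, and fourth central moments at most $\kappa nV^2$. Then there is $c=c(\kappa,C_0)>0$ such that*

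$$\Pr\Big\{\sum_i|Z(f_i)|\ge cM\sqrt{V/n}\Big\}\ge c .$$

**Proof.** Conditioning on $w$ gives $V/n\le EZ(f_i)^2\le CV/n$ and $EZ(f_i)^4\le CV^2/n^2$. By Hölder's inequality, $E|Z(f_i)|\ge c\sqrt{V/n}$. The sum therefore has mean at least $cM\sqrt{V/n}$ and second moment at most $CM^2V/n$. The Paley–Zygmund inequality concludes the proof. ∎

The lower bounds use the following consequence of the parallelogram law. For signed measures $u,v$,

$$2\langle Z,u\rangle_k-\|u\|_k^2>\|v\|_k^2\quad\Longrightarrow\quad\min_\pm\|\widehat F-(F+u\pm v)\|_k<\|\widehat F-F\|_k . \tag{8}$$

We call $2\langle Z,u\rangle_k-\|u\|_k^2$ the *gain* of $u$.

### A.4 Proof of Theorem 2

**Part (i).** For $s\ge h$,

$$\min(\sigma/s,s/\sigma)^2\le(s/h)^{1/2}\min(\sigma/h,h/\sigma)^{1/2}.$$

Thus $M_s(\Delta)\le(s/h)^{1/4}\|\Delta\|_{k^{(h)}}$. Since $p\ge3$, summing a geometric series gives

$$\Sigma_h(\Delta)\le Ch^{1-p/2}\|\Delta\|_{k^{(h)}}. \tag{9}$$

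Take a dyadic $h\in[h_n/10,h_n/5]$. The norms of $k^{(h)}$ and $k^{(h_n)}$ agree up to absolute constants.

If $h_n>\tau$, then $h_n=n^{-1/p}=\varepsilon_n(\tau)$, and we use Theorem 1(i). Otherwise we use Theorem 1(ii) and the bound $h_n^\alpha\le\varepsilon_n(\tau)$. In both cases, (7) and (9) give the claim.

Now let $\tau\ge1/L$. The second case is free of $d$ by Theorem 1(iii). In the first case $\varepsilon_n(\tau)\ge1/L$, and the bound $W\le2L$ suffices.

**Part (iii).** Let $h=n^{-1/(2\alpha+p-2)}$, and identify $\mathbb R^p$ with a coordinate subspace of $\mathbb R^d$.

Suppose $V\in C_c^\infty((0,1)^p)$ has sufficiently small $C^\alpha$ norm. Then $y\mapsto y+V(y)e_1$ is a diffeomorphism of $I^p$. Its inverse is an embedded generator, whose law has density $1+\partial_1V$. Hence

$$(1+\partial_1V)\,dy\in\mathcal E. \tag{10}$$

Fix a nonzero $\psi\in C_c^\infty((0,1)^p)$. Take $V=ch^\alpha\sum_i\xi_i\psi((y-y_i)/h)$, with $\xi_i=\pm1$ and $\asymp h^{-p}$ disjoint cells.

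Testing against $h\sum_i(\xi_i-\xi_i')(\partial_1\psi)((y-y_i)/h)$ shows that $W$ is at least $ch^{\alpha+p}$ times the Hamming distance between $\xi$ and $\xi'$. Neighboring laws have $\chi^2$ divergence at most $h^{2\alpha-2+p}=1/n$, if the constant in $V$ is small. Assouad's lemma gives the lower bound $ch^\alpha$ on $\mathcal E$, including for randomized estimators.

For the upper bound, we use the entropy bound of Kolmogorov and Tikhomirov (1959): a bounded set in $C^\beta(I^p)$ has sup-norm $\delta$-entropy at most $C\delta^{-p/\beta}$. So $\mathcal M_0\cup\mathcal S$ has an $h^\alpha$-net in $W$ of log-cardinality at most $Ch^{-p}$.

Let $\mathcal F$ contain, for each pair of net points, an optimal 1-Lipschitz potential vanishing at 0. With $F_n$ the empirical measure, choose the net point $G$ that minimizes $\max_{f\in\mathcal F}|(F_n-G)(f)|$. Its error is at most

$$3h^\alpha+2\max_{f\in\mathcal F}|(F_n-F)(f)| .$$

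On $\operatorname{supp}F$, the class $\mathcal F$ has $\delta$-entropy at most $C\min(\delta^{-p},h^{-p})$. The first bound holds because each $f\circ g_j$ is Lipschitz, and the second because $\mathcal F$ is finite. Dudley's bound gives

$$E\max_{f\in\mathcal F}|(F_n-F)(f)|\le Ch^{1-p/2}n^{-1/2}=Ch^\alpha .$$

**Part (ii).** If $\tau\ge n^{-1/(2\alpha+p-2)}$, the bound on the risk follows from the Assouad family above. Assume from now on that $\tau$ is smaller.

Work in $\mathbb R^{p+1}\subset\mathbb R^d$. Let $B$ be a closed ball centered at 0, with a large radius depending only on $p$. Put

$$R=\max_{x,x'\in B}\|\delta_x-\delta_{x'}\|_k .$$

Choose $x_2\in B$ at distance at least 1 from both points of a maximizing pair. One of these two points, call it $x_1$, satisfies $\|\delta_{x_1}-\delta_{x_2}\|_k\ge R/2$. Choose a closed ball $B_0\subset B$ of radius $1+4p$ at distance at least 1 from $x_1$ and $x_2$.

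The next lemma combines moment-matching parallel layers, as in Diakonikolas et al. (2017), with Fourier averaging over similarities, as in Beck (1987).

**Lemma 8.** *Let $0<t\le1$, and let $\zeta:I^p\to[0,1]$ be measurable. Let $\nu_j$ be the law of $(U,jt\zeta(U))$, and put $\nu=\sum_{j=0}^p(-1)^j\binom pj\nu_j$. There is a similarity $T$, with ratio in $[1,2]$, that maps $I^p\times[0,p]$ into $B_0$ and satisfies*

$$\|T_\#\nu\|_k^2\le C_pR^2t^p .$$

**Proof.** For $(\xi',\omega)\in\mathbb R^p\times\mathbb R$,

$$\widehat\nu(\xi',\omega)=\int_{I^p}e^{-i\xi'\cdot y}\big(1-e^{-i\omega t\zeta(y)}\big)^p\,dy .$$

By Plancherel's theorem, $\int|\widehat\nu(\xi',\omega)|^2d\xi'\le C\min(1,t|\omega|)^{2p}$.

Let $\lambda$ be uniform on $[1,2]$, and let $O$ be an independent uniformly random orthogonal matrix. For $\xi\ne0$, the vector $\lambda O^\top\xi$ has norm at most $2|\xi|$ and density at most $C|\xi|^{-p-1}$. Therefore

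$$E|\widehat\nu(\lambda O^\top\xi)|^2\le C|\xi|^{-p}\min(1,t|\xi|)^{2p}\le Ct^p .$$

Put $\Phi(x)=\{k(x,\cdot)-k(x_1,\cdot)\}\mathbf 1_{B_0}(x)$. This function takes values in a separable Hilbert space, and $\|\Phi\|\le R$. Applying Plancherel's theorem to each coordinate of $\Phi$ gives

$$E\int_{\mathbb R^{p+1}}\Big\|\int\Phi(x_0+\lambda Ox)\,d\nu(x)\Big\|^2dx_0\le Ct^p\int\|\Phi\|^2\le CR^2t^p .$$

Restrict $x_0$ to the unit ball concentric with $B_0$. Then $T(x)=x_0+\lambda Ox$ maps $I^p\times[0,p]$ into $B_0$. Since $\nu$ has total mass zero, the integrand equals $\|T_\#\nu\|_k^2$. Some choice of $(x_0,\lambda,O)$ does no worse than the average. ∎

Take $\zeta\equiv1$. For a small $c_1\in(0,1]$ to be chosen, put

$$t=\max(\tau,c_1n^{-1/p}),\qquad \beta=(c_1n^{-1/p}/t)^{p/2}\in(0,1].$$

With $T$ from Lemma 8, define

$$F=\tfrac14(\delta_{x_1}+\delta_{x_2})+2^{-p-1}\sum_{j=0}^p\binom pjT_\#\nu_j,\qquad u=\theta(\delta_{x_1}-\delta_{x_2}),\qquad v=2^{-p-1}\beta\,T_\#\nu .$$

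For $0<\theta\le1/4$, the five laws $F$ and $F\pm u\pm v$ belong to $\mathcal M_\tau$. Let $\mathcal G$ consist of them. If $R=0$, all five are minimizers, so suppose $R>0$.

The function $f=k(x_1,\cdot)-k(x_2,\cdot)$ has oscillation at most $R^2$ on $B$, and $f(x_1)-f(x_2)\ge R^2/4$. Its variance under $F$ is therefore of order $R^4$. By Lemma 7, there is $c_2\in(0,1/4]$ such that

$$|Z(f)|\ge c_2R^2n^{-1/2}$$

with probability at least $c_2$. Take $\theta=c_2n^{-1/2}$. On this event, one of $\pm u$ has gain at least $c_2^2R^2/n$.

By Lemma 8,

$$\|v\|_k^2\le C\beta^2R^2t^p=Cc_1^pR^2/n .$$

For small $c_1$, (8) shows that $F$ is not a minimizer on this event.

It remains to show that the other four laws are far from $F$. Write $(y,z)=T^{-1}x$, and use the test function

$$t\sin^2\Big(\frac{\pi z}{2t}\Big)\,\psi_0(y)\,\chi_0(x). \tag{11}$$

Here $\psi_0\ge0$ is a fixed nonzero bump supported where $\zeta=1$. The Lipschitz cutoff $\chi_0$ equals 1 on $B_0$ and vanishes at $x_1,x_2$. The function (11) is $C$-Lipschitz. It integrates to 0 against $u$ and to $-\beta t\int\psi_0/4$ against $v$. So each of the four laws is at distance at least

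$$c\beta t\ge c\,\varepsilon_n(\tau)$$

from $F$.

If $\tau\le c_1n^{-1/p}$, then $\beta=1$. Each of the four laws then omits either all the even or all the odd sheets. Either set of sheets has $F$-mass $1/4$. ∎

### A.5 Proof of Theorem 3

The minimax rate was proved in Section A.4, since $\mathcal E\subset\mathcal S$ and the net used there covers $\mathcal S$. The upper bound for kernels follows from Theorem 1(i), (7) and (9), with $h\asymp n^{-1/p}$.

For the lower bound, we realize the preceding construction with a single generator. Keep $B,B_0,x_1,x_2,R$, and take $t=c_1n^{-1/p}$. Let $\zeta$ be smooth, compactly supported in $(0,1)^p$, and equal to 1 on a subcube. Let $T$ be given by Lemma 8.

On the half of the latent cube where the first coordinate is at most $1/2$, let $g$ depend only on that coordinate. It traces a smooth path in $B$ that vanishes near both endpoints. The path rests at $x_1$, and then at $x_2$, on intervals of fixed length. Sliding the transition between them by $\pm\theta$ changes the law by exactly $\pm\theta(\delta_{x_1}-\delta_{x_2})$, for small $\theta$.

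In the interior of the other half, choose $2^p$ disjoint congruent cubes. Give each an affine coordinate $y\in[-1,2]^p$ and a label $j\in\{0,\dots,p\}$. On a cube with label $j$, put

$$g=\chi(y)\,T(y,jt\zeta(y)),$$

where $\chi\in C_c^\infty((-1,2)^p)$ takes values in $[0,1]$ and equals 1 on $I^p$. Put $g=0$ elsewhere. These generators take values in $B$, and they are smooth in the sense of Section 3 when $L\ge L_0$.

The true generator uses label $j$ on $\binom pj$ cubes. The alternatives use only even labels, or only odd labels, with multiplicities $2\binom pj$. Relabeling changes the law by $\pm v$, where $v$ is a fixed positive multiple of $T_\#\nu$.

We again have five laws $F$ and $F\pm u\pm v$, and $F$ has atoms of mass bounded below at $x_1$ and $x_2$. Lemma 7, Lemma 8, (8) and (11) apply as before. They give an error of at least $ct$ with probability at least $c$. ∎

### A.6 Proof of Theorem 4

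**Part (i).** Frullani's integral gives

$$k^{\log}=\int_0^\infty k_\sigma\,w(\sigma)\frac{d\sigma}\sigma,\qquad w(\sigma)=2\big(e^{-1/(2n^2\sigma^2)}-e^{-1/(2\sigma^2)}\big).$$

For $\sigma\ge1/n$, we have $w(\sigma)\ge c\min(1,\sigma^{-2})$. For $\sigma<1/n$, we use $\|\mu-\nu\|_\sigma^2\le2$. Hence, with $\Delta=\mu-\nu$, $s\le1$ and an absolute constant $C$,

$$M_s(\Delta)\le C\|\Delta\|_{k^{\log}}+(ns)^{-1}.$$

By (6), the spectral weight of $k^{\rm dy}$ is at least $c(1+|\xi|)^{-d}$ for $|\xi|\le n$. Also, $s^d(1+s|\xi|)^{-2d}\le(1+|\xi|)^{-d}$ for $s\le1$. Bounding $|\widehat\Delta|$ by 2 for $|\xi|>n$, we get, with $\bar d=d$,

$$\Gamma_s(\Delta)\le C\|\Delta\|_{k^{\rm dy}}+C(ns)^{-d/2}.$$

Both kernels have $K\le C\log n$. Take $h$ as in the proof of Theorem 2(i), with $n/\log n$ in place of $n$. Then $h\ge cn^{-1/2}$, so the additive terms are $O(n^{-1/2})$ for $s\ge h$. The claim follows from (7), using Theorem 1 for $k^{\log}$ and Proposition 6 for $k^{\rm dy}$.

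**Part (ii), upper bound.** The identity $|x|=c\int_0^\infty(1-e^{-|x|^2/2\sigma^2})\,d\sigma$ gives

$$\|\Delta\|_{k^{\rm en}}^2=c\int_0^\infty\|\Delta\|_\sigma^2\,d\sigma$$

for $\Delta$ of total mass zero. Since $\min(\sigma/s,s/\sigma)^2\le\sigma/s$, we have $M_s\le Cs^{-1/2}\|\Delta\|_{k^{\rm en}}$. Theorem 1(ii) and (7) bound the risk by

$$C\{h^\alpha+h^{(1-p)/2}n^{-1/2}\}.$$

Take $h\asymp n^{-1/(2\alpha+p-1)}$.

**Setting for the lower bounds.** Let $F$ be uniform on $I^p$. We use perturbations of the form (10), identified with their signed densities. The perturbation $u$ is supported in $\{y_1<1/2\}$, and $v$ is supported in $\{y_1>1/2\}$. The family $\mathcal G$ consists of $F$ and the finitely many laws $F+u\pm v$.

Fix a nonzero bump $\psi_1$ supported in the interior of the right half, and put

$$v_h=\partial_1\{ch^\alpha\psi_1(y)\sin(y_1/h)\}.$$

This perturbation is admissible in (10) for small $c$. Testing against $h\psi_1(y)\cos(y_1/h)$ shows that, for small $h$,

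$$W(F,F+u\pm v_h)\ge ch^\alpha .$$

**Part (ii), lower bound.** Fix a nonzero bump $\psi_2$ in the interior of the left half. The function $f=\int k^{\rm en}(\cdot,y)\,\partial_1\psi_2(y)\,dy$ is bounded on $I^p$. It is not constant there, because $\int f\,\partial_1\psi_2=\|\partial_1\psi_2\|_{k^{\rm en}}^2>0$.

By Lemma 7, with probability at least $c$, one of $u=\pm cn^{-1/2}\partial_1\psi_2$ has gain at least $c/n$.

The Fourier formula for the energy distance on $\mathbb R^p$ (Székely and Rizzo, 2013) gives

$$\|v_h\|_{k^{\rm en}}^2=C\int\frac{|\widehat v_h(\xi)|^2}{|\xi|^{p+1}}d\xi\le Ch^{2\alpha}\sum_\pm\int|\xi|^{1-p}\,|\widehat\psi_1(\xi\pm e_1/h)|^2d\xi\le Ch^{2\alpha+p-1}.$$

Take $h$ to be a small multiple of $n^{-1/(2\alpha+p-1)}$, and apply (8).

**Part (iii).** Constants may now depend on $\bar\sigma$. Put

$$\ell_0=n^{-1/(2\alpha+p)},\qquad \ell=\frac{\max(\ell_0,\sigma)}{2(1+\bar\sigma)},\qquad \theta=(n\ell^p)^{-1/2}.$$

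Place $M\asymp\ell^{-p}$ disjoint cells of side $\ell$ in the left half. Define

$$q_i=(\partial_1\psi)\big((\cdot-y_i)/\ell\big),\qquad f_i=\int k_\sigma(\cdot,y)\,q_i(y)\,dy .$$

We have $|f_i|\le C\sigma^p$ and $\int_{I^p}|f_i|\le C\sigma^p\ell^p$. Since $\sigma\le C\ell$, formula (6) in $\mathbb R^p$ gives

$$\int f_iq_i=\|q_i\|_\sigma^2\ge c\,\sigma^p\ell^p .$$

Because $\int q_i=0$, Cauchy–Schwarz shows that the variance of $f_i$ is of order $\sigma^{2p}\ell^p$. Its fourth central moment is at most $C\sigma^{4p}\ell^p$, and $n\ell^p\ge c$. Lemma 7 therefore gives

$$\sum_i|Z(f_i)|\ge c\,\sigma^p\theta$$

with probability at least $c$.

Consider $u=c'\theta\sum_i\xi_iq_i$, with $\xi_i=\pm1$ and $c'$ small. These perturbations are admissible in (10), since $\theta\le C\ell^{\alpha-1}$. By (6), $\|u\|_\sigma^2\le Cc'^2\sigma^p\theta^2$. On the event above, choosing $\xi_i=\operatorname{sign}Z(f_i)$ yields a gain of at least $c\,\sigma^p\theta^2$.

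*Case $\sigma\le\ell_0$.* Here $\theta\asymp\ell_0^\alpha$. Take $v=c''\theta\,\partial_1\psi_1$. Then $\|v\|_\sigma^2\le Cc''^2\sigma^p\theta^2$, which is below the gain for small $c''$. Testing against $\partial_1\psi_1$ shows that every law $F+u\pm v$ is at distance at least $c\,\ell_0^\alpha$ from $F$.

*Case $\sigma>\ell_0$.* Here the gain is at least $c/n$. Take $v=v_h$ with $h=\ell_0^{1+\eta}$, and split the integral in (6) at $|\xi|=1/(2h)$. By the rapid decay of $\widehat\psi_1$, for every $j$,

$$\|v_h\|_\sigma^2\le C_jh^j+Ch^{-2}\exp(-\ell_0^{-2\eta}/8)=o(1/n),$$

uniformly in $\sigma\in(\ell_0,\bar\sigma]$. Every law $F+u\pm v_h$ is at distance at least $c\,\ell_0^{\alpha(1+\eta)}$ from $F$.

In both cases, (8) gives

$$\mathcal R_n(k_\sigma,\mathcal E)\ge c\,n^{-\alpha(1+\eta)/(2\alpha+p)}$$

for large $n$. Since $\alpha/(2\alpha+p)<1$, this exceeds $n^{-\alpha/(2\alpha+p)-\eta}$ for large $n$. ∎
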